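# THE ACCURACY OF THE BFGS ALGORITHM WITH STRONG WOLFE LINE SEARCHES ON NONCONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is known that the BFGS method can cycle round nonstationary points of a nonconvex function. In this paper we bound the gradients that such a failure can leave. Suppose that the line searches satisfy the strong Wolfe conditions with curvature parameter $\delta_2<1$, that the eigenvalues of the Hessian lie in $[-\mu,L]$, and that the iterates are bounded, with their cluster points in a ball of radius $R$. We prove that the unmodified method satisfies

$$\liminf_{k\to\infty}\|\nabla f(x_k)\|\le\sqrt{\frac{1+\delta_2}{1-\delta_2}}\,\sqrt{\mu L}\;R$$

in every dimension and for every positive definite starting matrix. The case $R=0$ answers a question of Dai for strong Wolfe line searches: the limit of convergent iterates is stationary. If all the iterates lie in the ball, then any gradient tolerance $\varepsilon$ above $\sqrt2$ times this level is met in $O(\varepsilon^{-2})$ iterations. For every $0<\mu\le L$ and for small sufficient decrease parameters, a $C^\infty$ example with bounded level sets shows that the order $\sqrt{\mu L}\,R$ cannot be improved.

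**Keywords.** unconstrained optimization, BFGS method, Broyden family, strong Wolfe line search, nonconvex, global convergence, complexity.

## 1. The BFGS algorithm

Consider the problem

$$\min f(x),\quad x\in\mathcal R^n, \tag{1.1}$$

where $f$ is continuously differentiable. We write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$, and $\|\cdot\|$ is the Euclidean norm. The following algorithm is the BFGS method when $\theta=0$. The values $\theta\in[0,1)$ form the restricted Broyden family, and $\theta=1$ is the DFP method.

**Algorithm 1.1**

Step 0. *Choose $x_1$ and a symmetric positive definite matrix $B_1$. Let $k=1$.*

Step 1. *Stop if $g_k=0$. Otherwise let $d_k=-B_k^{-1}g_k$.*

Step 2. *Choose $\alpha_k>0$, and let $s_k=\alpha_kd_k$, $x_{k+1}=x_k+s_k$, $y_k=g_{k+1}-g_k$.*

Step 3. *With $r_k=y_k/(s_k^Ty_k)-B_ks_k/(s_k^TB_ks_k)$, let*

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{s_k^Ty_k}+\theta\,(s_k^TB_ks_k)\,r_kr_k^T. \tag{1.2}$$

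Step 4. *Increase $k$ by one and return to Step 1.*

Throughout, $\alpha_k$ is any steplength that satisfies the strong Wolfe conditions

$$f_{k+1}-f_k\le\delta_1\,g_k^Ts_k, \tag{1.3}$$

$$|g_{k+1}^Ts_k|\le\delta_2\,|g_k^Ts_k|, \tag{1.4}$$

where $\delta_1\in(0,1)$ and $\delta_2\in[0,1)$. In practice one takes $\delta_1<\delta_2$ so that such steplengths exist, but the analysis does not use this relation. By (1.4), $s_k^Ty_k>0$, and so every $B_k$ is positive definite. We assume that the algorithm does not stop, and we put

$$a=1-\delta_2,\qquad b=1+\delta_2,\qquad K=\sqrt{b/a}. \tag{1.5}$$

For convex functions, the global convergence of the BFGS method is due to Powell [15], and that of the restricted Broyden family to Byrd, Nocedal and Yuan [3]. Explicit global rates were obtained by Jin, Jiang and Mokhtari [8] and Rodomanov [19] under strong convexity, and by Ding, Jin, Yang and Zhou [7] under convexity alone.

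For nonconvex functions, most results on the unmodified method are negative. Building on Powell [16], Dai [4] showed that it can cycle round six nonstationary points while every step satisfies the Wolfe conditions. Further examples were given by Mascarenhas [11, 12], Dai [5] and Diao [6]. Convergence can be restored by changing the update, as in Li and Fukushima [9].

The closest positive results require exact line searches. Powell [17] treated functions of two variables when each search finds the first local minimizer. Powell [14], for $n=2$, and Pu and Yu [18], for all $n$, proved that the limit is stationary if the iterates converge. Dai [4] asked whether this last statement holds for Wolfe line searches.

The counter-examples leave open what the standard method does guarantee without convexity, and in particular whether a slight loss of convexity can cause a large error. We will prove that bounded BFGS iterates satisfy

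$$\liminf_{k\to\infty}\|g_k\|\le K\sqrt{\mu L}\,R. \tag{1.6}$$

Here $-\mu$ and $L$ bound the curvature of $f$, and $R$ is the radius of the set of cluster points. The case $\mu=0$ is the convex convergence theorem for the line search (1.3)–(1.4). The case $R=0$ answers Dai's question for this line search.

The proof rests on a Lyapunov function, constructed in §2. In §3 we derive (1.6) from a more general theorem that covers the restricted Broyden family and differences of smooth convex functions. We also give an iteration bound, and a linear rate for a class of nonconvex functions. In §4 we show that (1.6) has the right order for all $0<\mu\le L$ when $\delta_1\le69/7480$. The last section discusses the hypotheses.

## 2. A Lyapunov function

Let $\mu\ge0$ and $L>0$. We say that $f$ *has curvature in $[-\mu,L]$* on an open convex set if $f+\frac\mu2\|x\|^2$ and $\frac L2\|x\|^2-f$ are convex there. For a $C^2$ function this means $-\mu I\preceq\nabla^2f\preceq LI$. It costs nothing to work with the following more general condition.

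**Assumption 2.1** *There are a constant $L>0$ and a map $v$, defined on a set containing the iterates, such that the vectors $v_k=v(x_k)\in\mathcal R^n$ satisfy, for all $k$,*

$$s_k^T(v_{k+1}-v_k)\ge0,\qquad \|y_k\|^2\le L\,s_k^T(y_k+v_{k+1}-v_k). \tag{2.1}$$

The map $v$ measures the nonconvexity of $f$. Adding a constant vector to $v$ does not affect (2.1). We have two cases in mind.

(i) Let $f$ have curvature in $[-\mu,L]$ on an open convex set containing the iterates. Then $y_k=Ms_k$ for a symmetric matrix with $-\mu I\preceq M\preceq LI$. For $f\in C^2$, $M$ is the mean Hessian along the step, and the general case follows by mollification and compactness. Since $(LI-M)(M+\mu I)\succeq0$ and $s_k^Ty_k>0$,

$$\|y_k\|^2\le(L-\mu)s_k^Ty_k+\mu L\|s_k\|^2\le L\,s_k^T(y_k+\mu s_k). \tag{2.2}$$

Thus (2.1) holds with $v(x)=\mu x$.

(ii) Let $f=F-\varphi$, where $F$ and $\varphi$ both have curvature in $[0,L_0]$. Denote by $y'$ and $y''$ the changes in $\nabla F$ and $\nabla\varphi$ over the step $s_k$. The argument in (i) gives $\|y'\|^2\le L_0s_k^Ty'$ and $\|y''\|^2\le L_0s_k^Ty''$. Hence

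$$\|y_k\|^2\le2\|y'\|^2+2\|y''\|^2\le2L_0\,s_k^T(y_k+2y''),$$

and (2.1) holds with $L=2L_0$ and $v=2\nabla\varphi$.

We will use the notation

$$H_k=B_k^{-1},\quad \gamma_k=g_k^TH_kg_k,\quad w_k=\frac{d_k}{\gamma_k},\quad Q_k=H_k-\gamma_kw_kw_k^T, \tag{2.3}$$

$$e_k=-g_k^Ts_k,\quad \psi_k=\frac{s_k^Ty_k}{e_k},\quad \hat g_k=g_k+\frac{y_k}{\psi_k}. \tag{2.4}$$

Then $e_k>0$, $g_k^Tw_k=-1$ and $s_k=e_kw_k$. Condition (1.4) says that $a\le\psi_k\le b$. We also have $B_ks_k=-\alpha_kg_k$, $s_k^TB_ks_k=e_k^2/\gamma_k$ and $r_k=\hat g_k/e_k$. Therefore (1.2) gives

$$\operatorname{tr}B_{k+1}=\operatorname{tr}B_k-\frac{\|g_k\|^2-\theta\|\hat g_k\|^2}{\gamma_k}+\frac{\|y_k\|^2}{s_k^Ty_k}, \tag{2.5}$$

$$\det B_{k+1}\ge\frac{s_k^Ty_k}{s_k^TB_ks_k}\det B_k=\frac{\psi_k\gamma_k}{e_k}\det B_k. \tag{2.6}$$

For $\theta=0$, (2.6) is the usual determinant formula and holds with equality. For $\theta>0$ the extra term in (1.2) is positive semidefinite.

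Powell's proof [15] depends on a bound for the last term of (2.5), and this term may be unbounded when $f$ is not convex. We will control its sum by means of the following relation. For exact line searches it is the DFP formula applied to $Q_k$. The idea of following the traces of both a matrix and its inverse goes back to Powell [13].

**Lemma 2.2** *For $\theta\ge0$,*

$$Q_{k+1}+\gamma_{k+1}(w_{k+1}-w_k)(w_{k+1}-w_k)^T\preceq Q_k+(s_k^Ty_k)\,w_kw_k^T, \tag{2.7}$$

*with equality for the BFGS method.*

**Proof** We omit the index $k$ and write $+$ for $k+1$. Let $\Pi=I+wg^T$. Then $\Pi s=0$, and $Hg=-\gamma w$ gives $\Pi H\Pi^T=Q$. The inverse of the BFGS matrix is

$$H_+^0=\Big(I-\frac{sy^T}{s^Ty}\Big)H\Big(I-\frac{ys^T}{s^Ty}\Big)+\frac{ss^T}{s^Ty},$$

so $\Pi H_+^0\Pi^T=Q$ as well. Since $H_+\preceq H_+^0$, we have $\Pi H_+\Pi^T\preceq Q$, with equality if $\theta=0$.

The secant equation $H_+y=s$ and the relation $g_+^Ts=s^Ty-e$ yield

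$$H_+g=-\gamma_+w_+-ew,\qquad g^TH_+g=\gamma_+-2g_+^Ts+s^Ty=\gamma_++2e-s^Ty.$$

Substituting these and $H_+=Q_++\gamma_+w_+w_+^T$, we find

$$\begin{aligned}\Pi H_+\Pi^T&=H_++w(H_+g)^T+(H_+g)w^T+(g^TH_+g)\,ww^T\\&=Q_++\gamma_+(w_+-w)(w_+-w)^T-(s^Ty)\,ww^T.\end{aligned}$$

This proves (2.7). $\square$

Now fix a number $\lambda>0$ and a point $\bar x$, and define

$$\zeta_k=\frac12\Big[\lambda b\,(x_k-\bar x)+\frac L{\lambda a}\,v_k\Big], \tag{2.8}$$

$$P_k=\operatorname{tr}B_k+\lambda^2\operatorname{tr}H_k-\frac{\|\lambda d_k+\zeta_k\|^2}{\gamma_k}. \tag{2.9}$$

The next two lemmas show that $P_k$ can take the place of $\operatorname{tr}B_k$ as long as the gradient is large compared with $\zeta_k$.

**Lemma 2.3** *If Assumption 2.1 holds and $\theta\ge0$, then*

$$P_{k+1}\le P_k+L-\frac{\|g_k\|^2-\|\zeta_k\|^2-\theta\|\hat g_k\|^2}{\gamma_k}. \tag{2.10}$$

**Proof** We again omit the index. Expanding the square in (2.9) gives

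$$P=\operatorname{tr}B+\lambda^2\operatorname{tr}Q-2\lambda w^T\zeta-\frac{\|\zeta\|^2}{\gamma}. \tag{2.11}$$

By (2.1), $s=ew$ and $a\le\psi\le b$, we have

$$\frac{\|y\|^2}{s^Ty}\le L+\frac La\,w^T(v_+-v),\qquad (s^Ty)\|w\|^2=\psi\,w^Ts\le b\,w^Ts.$$

The definition (2.8) shows that

$$\frac La\,w^T(v_+-v)+\lambda^2b\,w^Ts=2\lambda w^T(\zeta_+-\zeta).$$

Let $\Delta=w_+-w$. Adding (2.5) to $\lambda^2$ times the trace of (2.7), we therefore obtain

$$\begin{aligned}\operatorname{tr}B_++\lambda^2\operatorname{tr}Q_+\le{}&\operatorname{tr}B+\lambda^2\operatorname{tr}Q+L-\frac{\|g\|^2-\theta\|\hat g\|^2}{\gamma}\\&+2\lambda w^T(\zeta_+-\zeta)-\lambda^2\gamma_+\|\Delta\|^2.\end{aligned}$$

Since $w_+^T\zeta_+-w^T\zeta=w^T(\zeta_+-\zeta)+\Delta^T\zeta_+$, it follows from (2.11) that

$$P_+\le P+L-\frac{\|g\|^2-\|\zeta\|^2-\theta\|\hat g\|^2}{\gamma}-\Big[\lambda^2\gamma_+\|\Delta\|^2+2\lambda\Delta^T\zeta_++\frac{\|\zeta_+\|^2}{\gamma_+}\Big].$$

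The bracket equals $\|\lambda\gamma_+\Delta+\zeta_+\|^2/\gamma_+$, which is nonnegative. $\square$

**Lemma 2.4** *If $c\in(0,1]$ and $\|\zeta_k\|^2\le(1-c)\|g_k\|^2$, then $P_k\ge c\operatorname{tr}B_k-2\lambda$.*

**Proof** Let $C=\zeta g^T/\|g\|^2$. Then $\zeta=Cg=-CBd$, so that

$$\lambda d+\zeta=(\lambda B^{-1/2}-CB^{1/2})\,B^{1/2}d.$$

Since $\|B^{1/2}d\|^2=\gamma$, the Frobenius norm gives the estimate

$$\frac{\|\lambda d+\zeta\|^2}{\gamma}\le\|\lambda B^{-1/2}-CB^{1/2}\|_F^2=\lambda^2\operatorname{tr}H-2\lambda\operatorname{tr}C+\operatorname{tr}(CBC^T).$$

Here $|\operatorname{tr}C|\le\|\zeta\|/\|g\|\le1$, and

$$\operatorname{tr}(CBC^T)=\frac{\|\zeta\|^2\,g^TBg}{\|g\|^4}\le(1-c)\operatorname{tr}B.$$

Substitution into (2.9) gives the result. $\square$

We now bring in the determinant, following Powell [15] and Byrd and Nocedal [2]. The starting matrix enters only through the number

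$$\Psi(c,\lambda)=\frac{\operatorname{tr}B_1+\lambda^2\operatorname{tr}B_1^{-1}+2\lambda}{L}-n-\ln\det\frac{cB_1}{L}. \tag{2.12}$$

**Lemma 2.5** *Let Assumption 2.1 hold, and let $\theta\ge0$, $c\in(0,1]$ and $N\ge1$. Suppose that*

$$\|\zeta_k\|^2+\theta\|\hat g_k\|^2\le(1-c)\|g_k\|^2,\qquad k=1,\dots,N+1. \tag{2.13}$$

*Then*

$$\Big(\prod_{k=1}^N\frac{e_k}{\|g_k\|^2}\Big)^{1/N}\ge\frac{ac}{L}\exp\Big(-\frac{\Psi(c,\lambda)}{N}\Big). \tag{2.14}$$

**Proof** Put $t_k=c\|g_k\|^2/(L\gamma_k)$. We sum (2.10) over $k=1,\dots,N$, apply Lemma 2.4 to $P_{N+1}$, and use $P_1\le\operatorname{tr}B_1+\lambda^2\operatorname{tr}H_1$. After division by $L$, this gives

$$\operatorname{tr}\frac{cB_{N+1}}{L}+\sum_{k=1}^Nt_k\le\frac{\operatorname{tr}B_1+\lambda^2\operatorname{tr}H_1+2\lambda}{L}+N. \tag{2.15}$$

The inequality $t\ge1+\ln t$, applied to the eigenvalues of $cB_{N+1}/L$, and (2.6) show that

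$$\operatorname{tr}\frac{cB_{N+1}}{L}\ge n+\ln\det\frac{cB_1}{L}+\sum_{k=1}^N\ln\frac{a\gamma_k}{e_k}.$$

We insert this and $t_k\ge1+\ln t_k$ into (2.15). The numbers $\gamma_k$ cancel, leaving

$$\sum_{k=1}^N\ln\frac{ac\|g_k\|^2}{Le_k}\le\Psi(c,\lambda),$$

which is (2.14). $\square$

By (1.3), $f_k-f_{k+1}\ge\delta_1e_k$. Thus, under (2.13), the reductions in $f$ are in geometric mean at least a multiple of $\|g_k\|^2/L$, as they are for the steepest descent method.

## 3. Convergence properties for nonconvex functions

For a bounded sequence $\{p_k\}$ in $\mathcal R^n$, we write

$$\operatorname{rad}\{p_k\}=\inf_{p\in\mathcal R^n}\ \limsup_{k\to\infty}\|p_k-p\|.$$

This is the radius of the smallest closed ball that contains all the cluster points.

**Theorem 3.1** *Consider Algorithm 1.1 with $\theta\in[0,1)$ and the line search (1.3)–(1.4). Suppose that Assumption 2.1 holds and that $\{x_k\}$ and $\{v_k\}$ are bounded. Let $R=\operatorname{rad}\{x_k\}$ and $G=\operatorname{rad}\{v_k\}$. Then*

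$$\liminf_{k\to\infty}\|g_k\|\le K_\theta\sqrt{LGR},\qquad\text{where }K_\theta=\frac{K+2\sqrt\theta/a}{1-\sqrt\theta}. \tag{3.1}$$

*In particular, if $\{x_k\}$ is bounded and $f$ has curvature in $[-\mu,L]$ on an open convex set containing the iterates, then*

$$\liminf_{k\to\infty}\|g_k\|\le K_\theta\sqrt{\mu L}\,R. \tag{3.2}$$

*For the BFGS method the constant is $K_0=\sqrt{(1+\delta_2)/(1-\delta_2)}$.*

**Proof** Since the iterates are bounded, $\{f_k\}$ is bounded below. Hence (1.3) implies that $e_k\to0$.

Suppose that (3.1) is false. Choose $R'>R$ and $G'>G$ such that $\rho=\sqrt{LG'R'}$ satisfies

$$\liminf_{k\to\infty}\|g_k\|>K_\theta\,\rho. \tag{3.3}$$

Choose $\bar x$, and add a constant vector to $v$, so that $\limsup\|x_k-\bar x\|<R'$ and $\limsup\|v_k\|<G'$. Take $\lambda=\sqrt{LG'/(abR')}$. By (2.8), for all large $k$,

$$\|\zeta_k\|\le\frac12\Big(\lambda bR'+\frac{LG'}{\lambda a}\Big)=K\rho.$$

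Moreover, (2.1) gives $\|y_k\|^2\le Lbe_k+L\|s_k\|\,\|v_{k+1}-v_k\|$. Thus $\|y_k\|\le2\rho$, and so $\|\hat g_k\|\le\|g_k\|+2\rho/a$, for all large $k$. For these $k$,

$$\|\zeta_k\|+\sqrt\theta\,\|\hat g_k\|\le\sqrt\theta\,\|g_k\|+(1-\sqrt\theta)K_\theta\,\rho.$$

By (3.3), there are $c>0$ and $k_0$ such that the right-hand side is at most $\sqrt{1-c}\,\|g_k\|$ for all $k\ge k_0$. Increasing $k_0$ if necessary, we see that the inequality in (2.13) holds for all $k\ge k_0$.

We may now apply Lemma 2.5 to the run that starts from $x_{k_0}$ and $B_{k_0}$. It shows that the geometric means of the numbers $e_k/\|g_k\|^2$ are bounded away from zero. But these numbers tend to zero, by (3.3) and $e_k\to0$. The contradiction proves (3.1). For (3.2), take $v(x)=\mu x$, so that $G=\mu R$. $\square$

The theorem may be applied to any tail of the run. Hence the curvature bounds are needed only on a convex neighborhood of the set of cluster points.

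**Corollary 3.2** *Consider Algorithm 1.1 with $\theta\in[0,1)$ and the line search (1.3)–(1.4). If $x_k\to\bar x$ and $\nabla f$ is Lipschitz continuous near $\bar x$, then $\nabla f(\bar x)=0$.*

**Proof** On a ball about $\bar x$, the function has curvature in $[-L,L]$ for some $L$. Apply (3.2), with $R=0$, to a tail of the run that lies in this ball. $\square$

Condition (1.3) was used only to obtain $e_k\to0$, which is automatic when the iterates converge. The corollary therefore holds under (1.4) alone, and $\delta_2=0$ gives the exact line search case of Pu and Yu [18].

Theorem 3.1 has two further consequences for the BFGS method. First, suppose that $f$ has curvature in $[-\mu,L]$ on $\mathcal R^n$ and that the level set $\{x:f(x)\le f_1\}$ lies in a ball of radius $R$. The convexity of $f+\frac\mu2\|x\|^2$ gives $f_k-\min f\le2R\|g_k\|+2\mu R^2$. Hence

$$\lim_{k\to\infty}f_k-\min f\le2\big(K\sqrt{\mu L}+\mu\big)R^2. \tag{3.4}$$

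Secondly, the negative curvature need not be small. In case (ii) of §2, if the iterates are bounded and $\|\nabla\varphi\|\le G_0$, then (3.1) gives $\liminf\|g_k\|\le2K\sqrt{L_0G_0R}$. Thus it is enough that the concave part of $f$ has a small gradient.

We next count iterations. In the following two theorems we take

$$v(x)=\mu(x-\bar x),\qquad\lambda_0=\sqrt{\frac{\mu L}{ab}},\qquad\text{so that}\quad\zeta_k=K\sqrt{\mu L}\,(x_k-\bar x). \tag{3.5}$$

We assume $\mu>0$. The convex case follows by letting $\mu$ tend to zero.

**Theorem 3.3** *Consider the BFGS method with the line search (1.3)–(1.4). Suppose that $x_1,\dots,x_{N+1}$ lie in a closed ball of radius $R$, and that $f$ has curvature in $[-\mu,L]$ on an open convex set containing these points. Let $\Psi=\Psi(\frac12,\lambda_0)$. Then*

$$\min_{1\le k\le N+1}\|g_k\|^2\le\max\Big\{2K^2\mu LR^2,\ \ \frac{2L(f_1-f_{N+1})}{\delta_1(1-\delta_2)N}\exp\Big(\frac\Psi N\Big)\Big\}. \tag{3.6}$$

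**Proof** Let $\bar x$ be the center of the ball, and let $\varepsilon^2$ be the left-hand side of (3.6). If $\varepsilon^2>2K^2\mu LR^2$, then (2.13) holds with $c=\frac12$. Lemma 2.5 uses (2.1) only for $k\le N$, so it applies. By (1.3), the arithmetic-geometric mean inequality and (2.14),

$$\frac{f_1-f_{N+1}}{\delta_1N}\ge\frac1N\sum_{k=1}^Ne_k\ge\Big(\prod_{k=1}^Ne_k\Big)^{1/N}\ge\frac{a\varepsilon^2}{2L}\exp\Big(-\frac\Psi N\Big).$$

This gives (3.6). $\square$

Suppose, for example, that the level set lies in the ball, that the curvature bounds hold on a neighborhood of the ball, and that $\varepsilon\ge\sqrt2\,K\sqrt{\mu L}\,R$. Then $\|g_k\|\le\varepsilon$ for some $k\le N+1$ as soon as

$$N\ge\max\Big\{\Psi,\ \frac{6L(f_1-\min f)}{\delta_1(1-\delta_2)\,\varepsilon^2}\Big\}. \tag{3.7}$$

If $B_1=LI$ and $\mu\le L$, then $\Psi\le n\ln2+(n+2)/(1-\delta_2^2)$.

Condition (2.13) compares each gradient with the distance from that iterate to $\bar x$. It can therefore hold all the way to a minimizer.

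**Theorem 3.4** *Let $f$ have curvature in $[-\mu,L]$ on $\mathcal R^n$, and let $x^*$ be a global minimizer, with value $f^*$. Suppose that, for some $m>K\sqrt{\mu L}$,*

$$\|\nabla f(x)\|\ge m\|x-x^*\|\quad\text{whenever }f(x)\le f_1. \tag{3.8}$$

*Let $c=1-K^2\mu L/m^2$ and $\Psi=\Psi(c,\lambda_0)$. Then the BFGS method with the line search (1.3)–(1.4) satisfies, for every $N\ge1$,*

$$f_{N+1}-f^*\le\Big[1-2\delta_1(1-\delta_2)\frac{m^2-K^2\mu L}{L^2}\exp\Big(-\frac\Psi N\Big)\Big]^N(f_1-f^*), \tag{3.9}$$

*and $x_k$ converges R-linearly to $x^*$.*

**Proof** Take $\bar x=x^*$ in (3.5). Then (3.8) implies (2.13) for every $N$. We also have

$$0<f_k-f^*\le\frac L2\|x_k-x^*\|^2\le\frac{L}{2m^2}\|g_k\|^2.$$

Hence the numbers $\sigma_k=(f_k-f_{k+1})/(f_k-f^*)$ satisfy

$$\frac{2\delta_1m^2}{L}\cdot\frac{e_k}{\|g_k\|^2}\le\sigma_k\le1.$$

Two applications of the arithmetic-geometric mean inequality give

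$$\frac{f_{N+1}-f^*}{f_1-f^*}=\prod_{k=1}^N(1-\sigma_k)\le\Big[1-\Big(\prod_{k=1}^N\sigma_k\Big)^{1/N}\Big]^N,$$

and (3.9) follows from (2.14). Finally, $m^2\|x_k-x^*\|^2\le\|g_k\|^2\le2L(f_k-f^*)$. $\square$

## 4. An example that attains the order of the bound

We now show that the product $\sqrt{\mu L}\,R$ in §3 cannot be replaced by a quantity of smaller order, such as $\mu R$.

**Theorem 4.1** *Let $n\ge2$, $0<\mu\le L$, $R>0$, $0<\delta_1\le\frac{69}{7480}$, $\delta_2\in[0,1)$ and $\theta\ge0$. There exist a function $f\in C^\infty(\mathcal R^n)$ with $-\mu I\preceq\nabla^2f\preceq LI$ and a point $x_1$ with the following properties. The level set $\{x:f(x)\le f(x_1)\}$ lies in a ball of radius $R$, and Algorithm 1.1 with $B_1=I$ has a run that satisfies (1.3)–(1.4) and*

$$\|g_k\|\ge10^{-4}\sqrt{\mu L}\,R\quad\text{for all }k\ge2. \tag{4.1}$$

**Proof** For $t>0$, replacing $f(x)$ by $t^2f(x/t)$ multiplies the iterates and the gradients by $t$, and leaves the curvature bounds and the matrices $B_k$ unchanged. So we may take $R=1000$. We first let $n=2$ and write $x=(u,z)^T$.

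*The iterates.* We use the six-point cycle of Dai [4], with two scale factors and a different first step. Define

| $k$ | $u_k$ | $z_k$ | $p_k$ | $h_k$ |
|---|---|---|---|---|
| 2 | $-73.5$ | $387/44$ | $-1$ | $1$ |
| 3 | $86.5$ | $-53/44$ | $-3/8$ | $-6$ |
| 4 | $87.5$ | $-687/616$ | $15/56$ | $-3$ |

and continue by

$$(u_{k+3},z_{k+3},p_{k+3},h_{k+3})=\big(-u_k,\ \tfrac3{14}z_k,\ -\tfrac3{14}p_k,\ h_k\big).$$

Let $\tau=\sqrt{\mu L}/10$, and let $\eta\in(0,1)$ be a small number to be chosen later. For $k\ge2$ we prescribe

$$x_k=(u_k,\eta z_k)^T,\qquad g_k=\tau(\eta p_k,h_k)^T,\qquad f_k=\tau\eta z_kh_k. \tag{4.2}$$

The steps are $s_2=(160,-10\eta)^T$, $s_3=(1,\frac5{56}\eta)^T$, $s_4=(-14,3\eta)^T$, $s_5=(-160,-\frac{15}7\eta)^T$, and so on. For $k=2,3,4$, direct calculation gives

$$g_{k+1}^Ts_k=0,\qquad g_k^Ts_{k+1}=g_{k+1}^Ts_{k+1}<0, \tag{4.3}$$

the common values being $-\frac{51}{56}\tau\eta$, $-\frac{51}4\tau\eta$ and $-\frac{255}7\tau\eta$. Further, $g_2^Ts_2=-170\tau\eta$, and the ratios $(f_k-f_{k+1})/e_k$ for $k=2,3,4$ are

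$$\frac{69}{7480},\qquad\frac{797}{187},\qquad\frac{150}{1309}.$$

Increasing the indices by three multiplies all these inner products and function values by $\frac3{14}$. Thus (4.3), (1.3) and (1.4) hold for every $k\ge2$.

For the first step, let

$$x_1=x_2-7(1,\eta)^T,\qquad g_1=-\frac{17\tau\eta}{16-\eta^2}(1,\eta)^T,\qquad f_1=f_2-g_1^Ts_1.$$

Then $s_1$ is a positive multiple of $-g_1$, $g_2^Ts_1=0$ and $g_1^Ts_2=-170\tau\eta$. So (4.3), (1.3) and (1.4) also hold for $k=1$.

If $g_{k+1}^Ts_k=0$, the secant equation gives $d_{k+1}^Ty_k=0$. In the plane, this equation and $d_{k+1}^Tg_{k+1}<0$ determine $d_{k+1}$ up to a positive factor. By (4.3) and induction, $\{x_k\}$ is a run of Algorithm 1.1 for any function that has the prescribed gradients and, up to a common constant, the prescribed values. Since $|h_k|\ge1$, we have $\|g_k\|\ge\tau$ for $k\ge2$, which is (4.1).

*Local models.* Put $L'=L/2$, $\mu'=\mu/4$ and $\Lambda=L'-\mu'$. Let $u_1=-80.5$, $h_1=0$ and $c_i=(u_i,0)^T$ for $i=1,\dots,7$. Define

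$$q_1(x)=f_1+g_1^T(x-x_1)+\tfrac\Lambda2(u-u_1)^2,$$

$$q_i(x)=\tau z\Big[h_i+\frac{p_i}{z_i}(u-u_i)\Big]+\tfrac\Lambda2(u-u_i)^2,\qquad i=2,\dots,7.$$

The quadratic $q_1$ has the prescribed value and gradient at $x_1$. For $i\ge2$, the same is true of $q_i$ at all the points $x_{i+6j}$, $j\ge0$.

Each Hessian has the form $\begin{pmatrix}\Lambda&\beta\\\beta&0\end{pmatrix}$ with $|\beta|\le\tau$, because $|p_i/z_i|<1$. Its characteristic polynomial is

$$(t-L')(t+\mu')+\mu'L'-\beta^2.$$

Since $\beta^2<\mu'L'$, its eigenvalues lie in $(-\mu',L')$. Inspection of the seven pairs $(u_i,h_i)$ shows that $|h_i-h_j|\le3|u_i-u_j|$. As $9\tau^2<\mu L/8=\mu'L'$, we obtain

$$\tau^2(h_i-h_j)^2<\mu'L'(u_i-u_j)^2,\qquad i\ne j. \tag{4.4}$$

*Extension.* We use the following theorem of Azagra, Le Gruyer and Mudarra [1]. Let $E\subset\mathcal R^n$ and $M>0$, and let $F:E\to\mathcal R$ and $V:E\to\mathcal R^n$ satisfy

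$$F(x')\ge F(x)+V(x)^T(x'-x)+\frac1{2M}\|V(x')-V(x)\|^2\quad\text{for all }x,x'\in E. \tag{4.5}$$

Then $F$ extends to a differentiable convex function on $\mathcal R^n$ whose gradient equals $V$ on $E$ and has Lipschitz constant at most $M$.

Take $M=L'+\mu'$, and let $E$ be the union of the disjoint discs of radius $r<\frac12$ about the points $c_i$. On the $i$-th disc put $F=q_i+\frac{\mu'}2\|x\|^2$ and $V=\nabla F$. Inequality (4.5) holds within each disc, since $F$ is a quadratic there with $0\preceq\nabla^2F\preceq MI$.

For $x=c_i$ and $x'=c_j$ with $i\ne j$, the limit of (4.5) as $\eta\to0$ reads

$$\frac{\mu'}2(u_i-u_j)^2\ge\frac{\tau^2(h_i-h_j)^2+\mu'^2(u_i-u_j)^2}{2(L'+\mu')},$$

and this holds strictly by (4.4). By continuity, (4.5) holds on $E$ for all sufficiently small $r$ and $\eta$. Fix such an $r$. Then take $\eta$ so small that, in addition, $f_1\le L/2$ and every $x_k$ is within $r/4$ of the center of its disc.

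With $F$ denoting the extension and $t_+=\max\{t,0\}$, let

$$\tilde f(x)=F(x)-\frac{\mu'}2\|x\|^2+\frac L4\big(\|x\|-100\big)_+^2.$$

The last term vanishes on $E$ and has curvature in $[0,L/2]$. Thus $\tilde f$ has curvature in $[-\mu,L]$ and equals $q_i$ on the $i$-th disc.

Let $f$ be the convolution of $\tilde f$ with a smooth radial probability density supported in the disc of radius $r/2$ about the origin. Then $f\in C^\infty$, and it has the same curvature bounds. The convolution changes a quadratic by a constant proportional to the trace of its Hessian, and all the $q_i$ have trace $\Lambda$. Hence $f$ has the prescribed gradients at all the $x_k$. Its values there exceed the prescribed ones by a common constant, which is less than $L/2$. In particular, $f(x_1)\le L$.

*The level set.* We have $\tilde f(c_2)=0$ and $\|\nabla\tilde f(c_2)\|=\tau\le L/10$. The convexity of $F$ therefore gives, with $t=\|x\|$,

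$$\tilde f(x)\ge L\Big[\frac{(t-100)_+^2}4-\frac{(t+100)^2}8-\frac t{10}\Big]\ge L\Big[\frac{t^2}{16}-22000\Big].$$

The last expression is convex in $x$, so it is also a lower bound for $f$. Thus $f(x)\le L$ implies $\|x\|<1000$.

For $n>2$, add to $f$ the sum of the squares of the remaining variables, multiplied by $L/2$, and start these variables at zero. They remain zero because the matrices $B_k$ are block diagonal. The curvature bounds and the last lower bound still hold. This completes the proof. $\square$

## 5. Some discussions

Theorems 3.3 and 4.1 locate a threshold for the BFGS method on functions with curvature in $[-\mu,L]$, $0<\mu\le L$, whose level set lies in a ball of radius $R$. Every run meets a tolerance $\varepsilon\ge\sqrt2K\sqrt{\mu L}\,R$ within $O(\varepsilon^{-2})$ iterations. If $\delta_1\le69/7480$, which includes the customary value $10^{-4}$, the gradients of some run stay above $10^{-4}\sqrt{\mu L}\,R$ from the second iterate on. We have not determined the best constant or its true dependence on $\delta_2$. Nor do we claim that the condition $m>K\sqrt{\mu L}$ of Theorem 3.4 is necessary.

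Two hypotheses of Theorem 3.1 correspond to known examples. The case $\theta=1$ must be excluded, because Liu, Wang, Wen, Yuan and Zhang [10] give bounded, nonconvergent DFP iterates with strong Wolfe steps on a uniformly convex function. The theorem says nothing about unbounded iterates, and Diao [6] shows that these can have gradients of constant norm on a smooth function that is bounded below.

Condition (1.4) was used only through $a\le\psi_k\le b$. Theorem 3.1 therefore holds for any line search that satisfies (1.3) and keeps $\psi_k$ between two positive constants $a$ and $b$. The weak Wolfe conditions provide only the lower bound, so our answer to Dai's question on convergent iterates is restricted to the strong conditions.

Dai [4] also asked whether some inexact line search makes the BFGS method globally convergent for all smooth functions. That question is not settled here. Theorem 3.1 shows that, among strong Wolfe line searches, such a rule would only have to prevent cycling on a scale of at least $\liminf\|g_k\|/(K\sqrt{\mu L})$, or escape to infinity.
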